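# Concavity without Convex Costs in Delivery Time Slot Pricing: An Asymptotically Sharp Demand Threshold for Unconstrained Logit Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the value function of the dynamic program for delivery slot pricing under multinomial logit choice has a concave extension. Lebedev, Goulart and Margellos state this property for small arrival rates and convex, strictly supermodular delivery costs. We prove it in a high-demand regime, for every arrival rate, any number of slots and every cost whose increments lie between given bounds. Our theorems require the expected number $N$ of remaining customers to exceed a constant, which does not depend on the capacities, the arrival rate or the individual cost. Without price limits, we obtain a closed-form threshold $N^*$ that scales linearly with capacity. For fixed $\varepsilon>0$ and $N\ge(1+\varepsilon)N^*$, the value function is concave-extensible and strictly submodular. For $N\le(1-\varepsilon)N^*$, some non-convex cost within the same bounds puts it below its concave closure by an amount of order $N$. With price limits, the value function equals its concave closure at every state whose sell-out prices are interior and whose marginal revenues exceed the cost bounds, both by a fixed margin. A two-slot example shows that the earlier small-arrival-rate statement, in its arXiv form, is false.

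**Keywords:** Dynamic programming, Revenue management, Discrete convex analysis

## 1. Introduction

Online grocers let customers book a time slot for the delivery of their order. Each slot holds a limited number of orders, and the cost of serving them is incurred when bookings close. Slot prices can therefore be used both to ration capacity and to steer customers towards cheap schedules (Asdemir et al., 2009; Yang and Strauss, 2017).

The optimal prices are determined by a dynamic program (DP) whose state space is exponential in the number of slots. In practice one approximates its value function or learns its opportunity costs (Yang and Strauss, 2017; Su et al., 2026). It then matters what shape the exact value function has. For instance, the upper bounds of the cutting plane method of Lebedev et al. (2020) rest on concave extensibility and submodularity.

Exact results on this shape are scarce. Dong et al. (2009) solve the single-stage logit problem, and Suh and Aydin (2011) obtain monotone marginal values for two products. The closest work is that of Lebedev et al. (2019). Their Theorem 2 states that the value function is concave-extensible if the cost is convex-extensible and strictly supermodular, every order can be profitable, and the arrival rate is small enough. Their sufficient condition bounds the expected number of customers in the whole booking horizon by a multiple of the smallest cross difference of the cost. It excludes affine costs, and it fails once demand is large.

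In this paper, we show that high demand makes the value function concave-extensible, whatever the shape of the cost. We assume only upper and lower bounds on marginal costs, allow every arrival rate, and require the expected remaining demand to exceed a constant. For the DP without price limits, we find the asymptotically exact ratio of demand to capacity above which concave extensibility and strict submodularity hold for all such costs. For the DP with price limits, we prove equality with the concave closure at states that can be sold out profitably at interior prices. Both results come with an asymptotic formula for the second differences.

Our results do not cover the final steps of the booking horizon. Some exclusion is unavoidable, even under the assumptions of Lebedev et al. (2019). We give an instance that satisfies those assumptions and whose value function is not concave-extensible for any arrival rate.

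The proofs start from the deterministic upper bound of Gallego and van Ryzin (1997) and from the re-solving policy, whose logarithmic loss was established by Jasin (2014). Like Wang and Wang (2022), we use strong concavity of the revenue to control the optimal policy. These works estimate values, with errors of order one or more. The curvature that we need can be as small as the reciprocal of the remaining demand, so our main task is to turn value estimates into much finer estimates of second differences.

Section 2 describes the model and Section 3 states the results. Section 4 derives them from three estimates, which are proved in the appendices. Section 5 contains the counterexample and Section 6 lists open questions.

*Notation:* The $s$-th unit vector is $1_s$, and $1_0:=0$. We write $|\cdot|$ for the $\ell_1$-norm and $\mathbb 1\{\cdot\}$ for an indicator. Forward and backward differences are $\Delta_sg(z):=g(z+1_s)-g(z)$ and $\Delta_s^-g(z):=g(z)-g(z-1_s)$. The Lambert function $W$ is the inverse of $u\mapsto ue^u$ on $[0,\infty)$.

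## 2. Revenue Management Problem Formulation

### 2.1. Problem Statement

We use the model of Lebedev et al. (2019). There are slots $S:=\{1,\dots,\bar s\}$ with integer capacities $\bar x_s\ge1$. The state $x\in X:=\{x\in\mathbb Z^{\bar s}\mid 0\le x\le\bar x\}$ counts accepted orders, and $F(x):=\{s\mid x_s<\bar x_s\}$ is the set of slots that are not full.

At each time $t\in T:=\{1,\dots,\bar t\}$, a customer arrives with probability $\lambda\in(0,1]$. Given prices $d$, the customer books slot $s$ with probability
$$\Pi_s(d):=\frac{\exp(\beta_c+\beta_s+\beta_dd_s)}{1+\sum_{k\in S}\exp(\beta_c+\beta_k+\beta_dd_k)},\qquad b:=-\beta_d>0 .$$
The price $d_s=\infty$ closes a slot. Choice probabilities $q\ge0$ with $|q|<1$ are produced by the prices
$$d_s(q):=b^{-1}\Big(\beta_c+\beta_s+\ln\frac{1-|q|}{q_s}\Big).$$
An order earns $r+d_s$, and the delivery cost $C(x)$ is paid at the end.

### 2.2. Dynamic Programming Formulation

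The value function satisfies $V_{\bar t+1}=-C$ and
$$V_t(x)=V_{t+1}(x)+\lambda\max_d\sum_{s\in F(x)}\Pi_s(d)\big[r+d_s-\gamma_{s,t+1}(x)\big],\tag{1}$$
where $\gamma_{s,t}(x):=V_t(x)-V_t(x+1_s)$ is the opportunity cost. Full slots are closed. The other prices range over $[\underline d,\bar d]\cup\{\infty\}$ in the *constrained DP* and over $\mathbb R\cup\{\infty\}$ in the *unconstrained DP*.

The *concave closure* $\tilde V_t$ is the pointwise infimum of the affine functions that dominate $V_t$ on $X$. Equivalently, $\tilde V_t(x)$ is the largest average of $V_t$ under a distribution on $X$ with mean $x$. The function $V_t$ is *concave-extensible* if $V_t=\tilde V_t$ on $X$ (Murota and Shioura, 2001). It is *strictly submodular* if $\gamma_{i,t}(x+1_j)>\gamma_{i,t}(x)$ for all $x$ and all distinct $i,j\in F(x)$.

## 3. Results without and with Price Limits

We make one assumption on the cost.

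**Assumption 1.** There are numbers $\underline c<\min_s\bar c_s$ such that $\underline c\le C(x+1_s)-C(x)\le\bar c_s$ for all $x\in X$ and $s\in F(x)$.

Every cost satisfies Assumption 1 for suitable bounds. Its role is to fix a class of costs over which our statements are uniform. By the *model parameters* we mean $\bar s$, the choice coefficients, $r$, $\underline c$, $\bar c$ and the price limits, if there are any. They do not include $\lambda$, $\bar t$, $\bar x$ or $C$. We write
$$N:=\lambda(\bar t+1-t)$$
for the expected number of customers from time $t$ onwards.

### 3.1. Result without Price Limits

Define
$$\alpha_s:=\exp\big(\beta_c+\beta_s+b(r-\bar c_s)-1\big),\qquad N^*:=|\bar x|\left(1+\frac1{W\big(|\bar x|\min_s\alpha_s/\bar x_s\big)}\right).\tag{2}$$

**Theorem 1.** *Consider the unconstrained DP and fix $\varepsilon\in(0,1)$. There is a constant $N_0$, depending only on $\varepsilon$ and the model parameters, such that the following holds whenever $N\ge N_0$.*

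*(i) If $N\ge(1+\varepsilon)N^*$, then $V_t$ is concave-extensible and strictly submodular for every cost satisfying Assumption 1. Moreover, for all $x\in X$ and $i,j\in S$ with $y:=\bar x-x-1_i-1_j\ge0$,*
$$\left|\,b\big[\gamma_{i,t}(x+1_j)-\gamma_{i,t}(x)\big]-\mathbb 1\{i=j\}\ln\frac{y_i+2}{y_i+1}-\frac{2N-|y|}{(N-|y|)^2}\right|\le N^{-5/4}.\tag{3}$$

*(ii) If $N\le(1-\varepsilon)N^*$, then there are a cost satisfying Assumption 1 and a state $x\in X$ with $\tilde V_t(x)-V_t(x)\ge N/N_0$.*

The threshold has a simple meaning. It is the least demand at which a seller with deterministic sales and marginal costs $\bar c$ would fill every slot. The argument of $W$ in (2) lies between $\min_s\alpha_s$ and $\sum_s\alpha_s$, so $N^*$ is of the order of the total capacity. Above the threshold, the leading terms in (3) involve neither the cost nor the popularity of the slots.

### 3.2. Result with Price Limits

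At state $x$, the choice probabilities $\xi:=(\bar x-x)/N$ sell the remaining capacity in expectation. We call $d(\xi)$ the *sell-out prices*.

**Theorem 2.** *Consider the constrained DP under Assumption 1 and fix $\eta>0$. There is a constant $N_0$, depending only on $\eta$ and the model parameters, with the following property. Suppose that $N\ge N_0$, that $\xi=(\bar x-x)/N$ satisfies $|\xi|<1$, and that for all $s\in F(x)$*
$$\underline d+\eta\le d_s(\xi)\le\bar d-\eta,\qquad r+d_s(\xi)-\frac1{b(1-|\xi|)}\ge\bar c_s+\eta .\tag{4}$$
*Then $V_t(x)=\tilde V_t(x)$, and (3) holds at $x$ for all $i,j\in F(x)$.*

The second condition in (4) says that marginal revenue exceeds marginal cost. Both conditions concern only the state $x$ and the time $t$. The price limits may bind at other states and at later times, and the supporting hyperplane at $x$ is still valid on all of $X$.

## 4. Proofs of Main Results

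### 4.1. Reformulation and Supporting Results

We count time backwards and use the remaining capacity as the state. Let $n:=\bar t+1-t$ and $N_m:=\lambda m$, so that $N=N_n$. Set
$$v_m(z):=b\big[V_{\bar t+1-m}(\bar x-z)+C(\bar x)\big].$$
Then $v_0(0)=0$ and $b\underline c\le\Delta_sv_0\le b\bar c_s$. We extend $v_0$ to $\mathbb Z_+^{\bar s}$ by $v_0(z):=v_0(\min\{z,\bar x\})+b\bar c^\intercal(z-\bar x)^+$, which preserves these bounds, and run the DP on this larger set. The values for $z\le\bar x$ do not change.

Let $a_s:=\alpha_se^{b\bar c_s}$. For $\kappa\in[0,1)$ define
$$\phi(\kappa):=\kappa\ln(1-\kappa),\qquad\chi(\kappa):=\frac\kappa{1-\kappa},\qquad\tau(\kappa):=e^{\phi'(\kappa)}=(1-\kappa)e^{-\chi(\kappa)} .$$
The function $\tau$ is decreasing, and $\chi e^\chi=\kappa/\tau$. Following Dong et al. (2009), we optimise over choice probabilities. The scaled revenue per customer is
$$f(q):=b\sum_sq_s\big(r+d_s(q)\big)=\sum_sq_s\Big(1+\ln\frac{a_s}{q_s}\Big)+\phi(|q|),$$
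and (1) becomes
$$v_m(z)=\max_q\big\{\lambda f(q)+R^qv_{m-1}(z)\big\},\qquad R^qg(z):=g(z)-\lambda\sum_sq_s\Delta_s^-g(z).\tag{5}$$
The maximum is over the *admissible* $q$, meaning those produced by permitted prices at $z$. Terms with $q_s=0$ are zero. The vector $q=0$ is always admissible, and a vector admissible at $z$ is admissible at $z+1_j$. We write $Y_n,\dots,Y_0$ for the optimally controlled states and $q_m$ for the maximiser used at $(Y_m,m)$.

Differentiation gives
$$\partial_sf(q)=\ln\frac{a_s\tau(|q|)}{q_s}=b\big(r+d_s(q)\big)-\frac1{1-|q|}.\tag{6}$$
Since $\phi$ is concave and $\sum_su_s^2/q_s\ge|u|^2$, we have
$$f(q)\le f(\zeta)+\nabla f(\zeta)^\intercal(q-\zeta)-\tfrac12|q-\zeta|^2\tag{7}$$
whenever the support of $q$ lies in that of $\zeta$. Slots with $\zeta_s=0$ are omitted from such expressions.

By (6), the unconstrained stage problem has the following known solution (Dong et al., 2009; Lebedev et al., 2019). With $A:=\sum_sa_se^{-\gamma_s}$, summed over the slots that are not full, the maximiser $q$ of $f(q)-q^\intercal\gamma$ satisfies
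$$q_s=W'(A)\,a_se^{-\gamma_s},\qquad W'(A)=\tau(|q|),\qquad f(q)-q^\intercal\gamma=W(A)=\chi(|q|).\tag{8}$$

For $\eta\ge0$ let
$$\Xi_\eta:=\big\{\xi\ge0\ \big|\ |\xi|<1,\ \xi_s\le e^{-b\eta}\alpha_s\tau(|\xi|)\text{ for all }s\big\}.$$
In the constrained DP we additionally require $\underline d+\eta\le d_s(\xi)\le\bar d-\eta$ for all $s$, and in particular $\xi_s>0$. By (6), $\partial_sf(\xi)\ge b(\bar c_s+\eta)$ whenever $\xi\in\Xi_\eta$ and $\xi_s>0$. Since $\tau(\kappa)\le1-\kappa$, the norm $|\xi|$ is bounded away from $1$ on $\Xi_0$, and all these sets are compact.

For $\eta>0$ we can therefore fix $\delta\in(0,1)$ such that every $\zeta\ge0$ within distance $3\delta$ of $\Xi_\eta$ lies in $\Xi_{\eta/2}$. In the constrained DP this forces $\xi_s>3\delta$ on $\Xi_\eta$. We call a pair $(z,m)$ *$\eta$-regular* if $z/N_m\in\Xi_\eta$.

From now on, $K$ and the constants in $O(\cdot)$ depend only on the model parameters and on $\eta$ or $\varepsilon$. We assume that $N$ exceeds a constant of the same kind. Each estimate is proved for every $\eta>0$, so we may apply it to nearby pairs with a smaller $\eta$.

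Finally, we separate an explicit concave part from $v_m$. Let $G(k,N):=k\ln(N-k)$ and
$$w_m(z):=v_m(z)+\sum_s\big(\ln z_s!-z_s\ln a_s\big),\qquad E_m(z):=w_m(z)-G(|z|,N_m).\tag{9}$$
The partial derivatives of $G$ satisfy
$$G_k=\ln\big(N\tau(k/N)\big),\quad G_N=\chi(k/N),\quad G_{kk}=-\frac{2N-k}{(N-k)^2},\quad NG_N+kG_k=G+k .\tag{10}$$
Those of order $p\ge2$ are $O(N^{1-p})$ when $k/N$ is bounded away from $1$.

The next three results estimate values, first differences and second differences. They are proved in Appendices A, B and C.

**Lemma 3.** *(i) If $\eta>0$ and $(y,n)$ is $\eta$-regular, then $v_n(y)\ge Nf(y/N)-K\ln^2N$. In the unconstrained DP this also holds for $\eta=0$.*

*(ii) Let $\eta\ge0$ and $\zeta\in\Xi_\eta$, and let the support of $z$ lie in that of $\zeta$. Put $L(Y):=b\bar c^\intercal Y-v_0(Y)\ge0$. The optimal process started at $Y_n=z$ satisfies*
$$v_n(z)\le Nf(\zeta)+\nabla f(\zeta)^\intercal(z-N\zeta)-b\eta\,\mathbb E|Y_0|-\mathbb EL(Y_0)-\frac\lambda2\sum_{m=1}^n\mathbb E|q_m-\zeta|^2 .$$

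**Lemma 4.** *If $\eta>0$ and $(y,n)$ is $\eta$-regular, then $|\Delta_jE_n(y)|\le KN^{-1}\ln^3N$ for all $j\in S$.*

**Proposition 5.** *If $\eta>0$ and $(y,n)$ is $\eta$-regular, then $|\Delta_i\Delta_jE_n(y)|\le KN^{-4/3}\ln^9N$ for all $i,j\in S$.*

Proposition 5 has two consequences. First, with $y$ as in (3), we have $b[\gamma_{i,t}(x+1_j)-\gamma_{i,t}(x)]=-\Delta_i\Delta_jv_n(y)$. By (9) and (10), inequality (3) therefore holds whenever $(y,n)$ is $\eta$-regular. Second, we obtain supporting hyperplanes.

**Lemma 6.** *Let $\eta>0$, and suppose that $(z',n)$ is $\eta$-regular for every lattice point $z'$ in the box spanned by $y$ and $z$. Then $v_n(z)\le v_n(y)+\pi^\intercal(z-y)$, where*
$$\pi_s:=\ln a_s-\ln\big(y_s+\tfrac12\big)+G_k(|y|,N)+\Delta_sE_n(y).$$

*Proof.* We have $y_s,z_s\le N$. Applying $\ln u\ge1-1/u$ to each factor gives
$$\ln z_s!\ge\ln y_s!+(z_s-y_s)\ln\big(y_s+\tfrac12\big)+\frac{(z_s-y_s)^2}{2N+1}.$$
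Follow a shortest lattice path from $y$ to $z$. Each step changes $E_n$ by $\pm\Delta_sE_n(z')$ for some $z'$ in the box. By Proposition 5, $|\Delta_sE_n(z')-\Delta_sE_n(y)|\le N^{-5/4}|z-y|$. Since $G(\cdot,N)$ is concave, (9) yields
$$v_n(z)-v_n(y)-\pi^\intercal(z-y)\le\Big(N^{-5/4}-\frac1{\bar s(2N+1)}\Big)|z-y|^2\le0.\qquad\square$$

### 4.2. Proof of the Theorem without Price Limits

Let $\xi^*:=\bar x/N^*$. By (2), $\chi(|\xi^*|)=W(|\bar x|\min_s\alpha_s/\bar x_s)$. The identity $\chi e^\chi=\kappa/\tau$ then gives
$$\tau(|\xi^*|)=\max_s\xi_s^*/\alpha_s.\tag{11}$$

*Part (i).* Put $\eta:=b^{-1}\ln(1+\varepsilon)$. If $0\le y\le\bar x$, then $y/N\le e^{-b\eta}\xi^*$. Since $\tau$ is decreasing, (11) shows that $(y,n)$ is $\eta$-regular. Lemma 6 thus provides a supporting hyperplane at every state, and (3) holds throughout. Strict submodularity follows from (3), because $(2N-|y|)/(N-|y|)^2\ge2/N$.

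*Part (ii).* Suppose that slot $1$ attains the maximum in (11). Since $\xi^*\in\Xi_0$, we have $\xi_1^*=\alpha_1\tau(|\xi^*|)\ge c_0$, where $c_0>0$ depends only on the model parameters. Set
$$y:=\lfloor N\xi^*\rfloor,\quad\zeta:=y/N,\quad J:=\lfloor\varepsilon c_0N/2\rfloor,\quad\vartheta:=\min\{\varepsilon c_0/4,\ b(\bar c_1-\underline c)\}.$$
Then $\zeta\in\Xi_0$ and $\partial_1f(\zeta)=b\bar c_1+O(1/N)$. Also $y+2J1_1\le\bar x$, because $\bar x_1-y_1\ge(N^*-N)c_0\ge2J$. Choose the cost with
$$v_0(z)=b\bar c^\intercal z-\vartheta\min\{z_1,J\}.$$
It satisfies Assumption 1, and adding a constant makes it non-negative.

Lemma 3(i) gives $v_n(y)\ge Nf(\zeta)-K\ln^2N$. At $y+2J1_1$, the seller may withhold $2J$ places in slot $1$. Applying the same lemma to the terminal function $v_0(\cdot+2J1_1)-v_0(2J1_1)$ gives
$$v_n(y+2J1_1)\ge Nf(\zeta)+2Jb\bar c_1-\vartheta J-K\ln^2N .$$

Now start the optimal process at the midpoint $y+J1_1$. The number of sales in slot $1$ equals $\lambda\sum_mq_{m,1}$ plus a martingale term of variance at most $N$. Hence
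$$\mathbb E\min\{Y_{0,1},J\}\ge J-\mathbb E|Y_{0,1}-J|\ge J-\lambda\sum_m\mathbb E|q_m-\zeta|-\sqrt N .$$
Lemma 3(ii) and the inequality $\vartheta u-u^2/2\le\vartheta^2/2$ yield
$$v_n(y+J1_1)\le Nf(\zeta)+Jb\bar c_1-\vartheta J+\tfrac12\vartheta^2N+K\sqrt N .$$
The average of the two outer values exceeds the middle value by at least
$$\tfrac12\vartheta(J-\vartheta N)-K\sqrt N\ge\vartheta\varepsilon c_0N/16 .$$
Dividing by $b$ and enlarging $N_0$ completes the proof. $\square$

### 4.3. Proof of the Theorem with Price Limits

A distribution on $X$ with mean $x$ is supported on the face where all slots outside $F(x)$ are full. On that face, $V_t$ is the value function of the problem with slot set $F(x)$. There are finitely many such sets and the empty one is trivial, so we may assume that $F(x)=S$.

Let $y:=\bar x-x$. By (4) and (6), the pair $(y,n)$ is $\eta$-regular. The pairs $(y-1_i-1_j,n)$ are $\eta/2$-regular, which gives (3).

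It remains to show that $v_n(z)\le v_n(y)+\pi^\intercal(z-y)$ for all $z$, with $\pi$ as in Lemma 6. That lemma covers the case $|z-y|\le\delta N$. Otherwise, put $u:=(z-y)/|z-y|$ and $\zeta:=\xi+\delta u\in\Xi_{\eta/2}$. By (7),
$$f(\zeta)\le f(\xi)+\delta\nabla f(\xi)^\intercal u-\tfrac12\delta^2,\qquad\nabla f(\zeta)^\intercal u\le\nabla f(\xi)^\intercal u-\delta .$$
Since $z-N\zeta=(|z-y|-\delta N)u$, Lemma 3(ii) gives
$$v_n(z)\le Nf(\xi)+\nabla f(\xi)^\intercal(z-y)-\tfrac12\delta|z-y| .$$
We have $y_s>3\delta N$, so (6), (10) and Lemma 4 imply $\pi=\nabla f(\xi)+O(N^{-1}\ln^3N)$. With Lemma 3(i), we obtain
$$v_n(z)-v_n(y)-\pi^\intercal(z-y)\le K\ln^2N+\big(KN^{-1}\ln^3N-\tfrac12\delta\big)|z-y|<0.\qquad\square$$

## 5. Illustrative Example

Take two slots with $\beta_c=\beta_1=\beta_2=r=0$ and $\beta_d=-1$. For an integer $M\ge3$, let
$$\bar x=(M,1),\qquad C(x)=x_1x_2/M,\qquad[\underline d,\bar d]=[0,3].$$
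This instance satisfies the three assumptions of Lebedev et al. (2019):

1. Its marginal costs lie in $[0,1]$, which is below $r+\bar d$.
2. Its cross differences equal $1/M>0$.
3. The function $-C$ is concave-extensible, because it is affine on each of the faces $x_2=0$ and $x_2=1$, and these faces contain all states.

**Proposition 7.** *In this instance, with or without the price limits, $V_t(0,0)+V_t(2,0)>2V_t(1,0)$ for every $\lambda\in(0,1]$ and every $t$ with $1\le\bar t+1-t\le M-2$.*

*Proof.* We show by induction on $n=\bar t+1-t$ that, on $\{0,\dots,M-n\}$, the function $V_t(\cdot,0)$ is strictly convex and $V_t(\cdot,1)$ is convex.

Let $n=1$ and $x_1<M$. By (6) and (8), each unconstrained optimal price equals the marginal cost plus $1+W(A)$, with $A\le2/e$. These prices lie in $[1,3]$, so the limits do not bind. Thus $V_{\bar t}(\cdot,1)$ is affine on this range, and
$$V_{\bar t}(x_1,0)=W\big(e^{-1}+e^{-1-x_1/M}\big).$$
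This is strictly convex in $x_1$. Indeed, $u\mapsto W(e^u)$ is strictly increasing and convex, and the logarithm of the argument is strictly convex.

For the induction step, take three consecutive values of $x_1$ in $\{0,\dots,M-n\}$. Use the optimal prices of the middle state at both outer states. The second difference of $V_t$ is then at least a convex combination of second differences of $V_{t+1}$ within $\{0,\dots,M-n+1\}$. All of them are non-negative. For $x_2=0$, the one that corresponds to no order is positive and has positive weight. $\square$

With $M=\bar t+2$, no $V_t$ with $t\in T$ is concave-extensible, whatever the arrival rate. This contradicts Theorem 2 of Lebedev et al. (2019) as stated in arXiv:1910.11757.

The same instance shows how demand restores concavity. Take $\underline c=0$ and $\bar c_1=\bar c_2=1$. Then $\alpha_s=e^{-2}$, and $W(e^{-2})>0.12$ gives $N^*<9.34(M+1)$. Without price limits, Theorem 1 shows that $V_t$ is concave-extensible as soon as $N\ge\max\{N_0,10(M+1)\}$, where $N_0$ depends on neither $M$ nor $\lambda$.

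## 6. Conclusions and Future Work

Without price limits, and once the remaining demand exceeds a constant, the deterministic sell-out point separates two regimes, up to an arbitrarily small relative margin. Above it, the value function is concave-extensible and strictly submodular for all costs within the given marginal bounds. Below it, some such cost produces a gap of linear order. With price limits, we have obtained supporting hyperplanes at the states that satisfy (4).

Three questions remain open. We have not computed $N_0$, and the logarithmic factors in our estimates would make it large. The cost used in Theorem 1(ii) is not convex, so affine costs may admit a lower threshold. Finally, Theorem 2 does not cover states whose sell-out prices reach the price limits.

## Appendix A. Proof of Lemma 3

### A.1. Auxiliary definitions and properties

In terms of $w_m$, recursion (5) reads
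$$w_m(z)=\max_q\big\{\lambda\Phi(z,q)+R^qw_{m-1}(z)\big\},\qquad\Phi(z,q):=\sum_sq_s\Big(1+\ln\frac{z_s}{q_s}\Big)+\phi(|q|).\tag{A.1}$$
The quantity $A$ in (8) becomes $\sum_sz_s\exp(-\Delta_s^-w_{m-1}(z))$.

Let $q$ be optimal at $(z,m)$, and put $h_m:=(w_m-w_{m-1})/\lambda$. Using $q$ at $(z+1_s,m)$ shows that $\Delta_sv_m(z)\ge R^q\Delta_sv_{m-1}(z)$, so $\Delta_sv_m\ge b\underline c$. Using $q$ at $(z,m-1)$ shows that
$$h_m(z)\le R^qh_{m-1}(z)\qquad(m\ge2).\tag{A.2}$$
Moreover, $h_m\ge0$ because $q=0$ is admissible, and $h_1\le W(\sum_sa_se^{-b\underline c})$. At all states and times we therefore have
$$\Delta_sw_m\ge-K,\qquad0\le h_m\le K.\tag{A.3}$$

For $|z|\le m$, define the Markov kernel
$$P_mg(z):=g(z)-\frac1m\sum_sz_s\Delta_s^-g(z).$$
It is the transition under the re-solving choice $q=z/N_m$. It also describes an urn with $m$ balls, of which $z_s$ have colour $s$ and the rest are blank, from which one ball is removed at random. After any number of removals, each count is hypergeometric, so its variance is at most its mean.

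We will also use the elementary bounds
$$\lambda\sum_{m=1}^n(1+\ln N_m)\ge N\ln N,\qquad\sum_{m\le n:\,N_m\ge1}\frac\lambda{N_m}\le1+\ln N.\tag{A.4}$$

### A.2. Completing the proof of Lemma 3

*Part (i).* Write $\xi=y/N$, $\kappa=|\xi|$ and $\zeta=z/N_m$. In the unconstrained DP with $\eta=0$, take any constant $\delta>0$ that keeps $\kappa+\delta$ bounded away from $1$.

If $|\zeta-\xi|\le\delta$, then $q=\zeta$ is admissible at $z$, and
$$w_m(z)-P_mw_{m-1}(z)\ge\lambda\big[|\zeta|(1+\ln N_m)+\phi(|\zeta|)\big].$$
For any $z$ with $|z|\le m$, the left-hand side is at least $-K\lambda|\zeta|$ by (A.3). For $N_m\ge1$, these two bounds and Taylor's theorem give
$$w_m(z)-P_mw_{m-1}(z)\ge\lambda\big[|\zeta|(1+\ln N_m)+\phi(\kappa)+\phi'(\kappa)(|\zeta|-\kappa)-K|\zeta-\xi|^2\ln N\big].$$

Run the urn from $Z_n=y$ down to $Z_0=0$. Then $Z_m/N_m$ has mean $\xi$, and $\mathbb E|Z_m/N_m-\xi|^2\le\bar s/N_m$. Take expectations and sum over $m$. The steps with $N_m<1$ contribute at least $-K$, and $w_0(0)=0$. By (A.4),
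$$w_n(y)\ge\kappa N\ln N+N\phi(\kappa)-K\ln^2N .$$
The claim follows from (9) and $\ln y_s!\le y_s\ln y_s-y_s+K\ln N$.

*Part (ii).* We have $v_n(z)=\mathbb E[\lambda\sum_mf(q_m)+v_0(Y_0)]$ and $\lambda\sum_m\mathbb Eq_m=z-\mathbb EY_0$. Apply (7) to every $q_m$, and use $\partial_sf(\zeta)\ge b(\bar c_s+\eta)$. $\square$

## Appendix B. Proof of Lemma 4

Write $\xi=y/N$, $\kappa=|\xi|$ and $\omega:=N^{-1}\ln^3N$. By (10), it suffices to prove that
$$\Delta_jw_n(y)=\ln\big(N\tau(\kappa)\big)+O(\omega).\tag{B.1}$$

### B.1. Averages along the optimal process

Start the optimal process at $Y_n=y$. The two parts of Lemma 3 give
$$\mathbb E|Y_0|+\lambda\sum_m\mathbb E|q_m-\xi|^2\le K\ln^2N.\tag{B.2}$$
Call step $m$ *good* if $N_m\ge2/\delta$ and $|q_m-\xi|\le\delta$, and *bad* otherwise. For each $\psi\in\{\phi',\chi,\tau\}$,
$$\lambda\sum_m\Pr(m\text{ bad})\le K\ln^2N,\qquad\lambda\sum_m\mathbb E\big[\psi(|q_m|)\mathbb 1\{m\text{ good}\}\big]=N\psi(\kappa)+O(\ln^2N).\tag{B.3}$$
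The first bound follows from (B.2) and Markov's inequality. For the second, write the random variable as
$$\psi(\kappa)+\psi'(\kappa)(|q_m|-\kappa)+O\big(|q_m-\xi|^2+\mathbb 1\{m\text{ bad}\}\big),$$
and note that $\lambda\sum_m\mathbb E(|q_m|-\kappa)=-\mathbb E|Y_0|$.

### B.2. Lower bound

We add one time step and at most one unit of capacity. Let $j\in S\cup\{0\}$, $\iota:=|1_j|$ and $H_m(z):=w_{m+1}(z+1_j)-w_m(z)$. By (A.3), $H_m\ge-K\iota$. Fix a step $m$ and write $z=Y_m$ and $q=q_m$.

In a bad step, we use $q$ at $(z+1_j,m+1)$. Since $\Phi$ is non-decreasing in $z$, this gives $H_m(z)\ge R^qH_{m-1}(z)$. Hence
$$(m+1)H_m(z)-mR^qH_{m-1}(z)\ge-K\iota.\tag{B.4}$$

In a good step, we use $q':=(N_mq+1_j)/N_{m+1}$. It is admissible at $z+1_j$ because $|q'-\xi|\le2\delta$. Direct substitution shows that
$$(m+1)R^{q'}w_m(z+1_j)=mR^qw_m(z+1_j)+w_m(z).$$
By (A.1), the left-hand side of (B.4) is therefore at least $N_{m+1}\Phi(z+1_j,q')-N_m\Phi(z,q)$. With $u:=N_mq$, we have
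$$N_m\Phi(z,q)=\sum_su_s\Big(1+\ln\frac{z_s}{u_s}\Big)+G(|u|,N_m).$$
The same formula holds for $q'$, with $(z+1_j,u+1_j,N_{m+1})$ in place of $(z,u,N_m)$. For $j\in S$, the log-sum inequality gives $(u_j+1)\ln\frac{z_j+1}{u_j+1}\ge u_j\ln\frac{z_j}{u_j}$. Using (10), we obtain
$$\begin{aligned}(m+1)H_m(z)-mR^qH_{m-1}(z)&\ge\iota+G(|u|+\iota,N_m+\lambda)-G(|u|,N_m)\\&\ge\iota\big[1+\ln N_m+\phi'(|q|)\big]+\lambda\chi(|q|)-K\frac{\iota+\lambda}{N_m}.\end{aligned}\tag{B.5}$$

Take expectations in (B.4) and (B.5) and sum over $m$. The left-hand sides telescope to $(n+1)H_n(y)-\mathbb EH_0(Y_0)$. Dividing by $n+1$ and applying (A.4) and (B.3), we get
$$w_{n+1}(y+1_j)-w_n(y)\ge\iota\ln\big(N\tau(\kappa)\big)+\lambda\chi(\kappa)-K(\iota+\lambda)\omega.\tag{B.6}$$

Next we remove the extra time step. In a good step, $q_m$ maximises the concave stage objective and no price limit is active. It is thus the unconstrained maximiser, and $h_m(Y_m)=\chi(|q_m|)$ by (8). By (A.2), $h_n(y)\le\mathbb Eh_m(Y_m)$ for every $m$. Averaging over $m$ and using (A.3) and (B.3) gives $h_n(y)\le\chi(\kappa)+K\omega$.

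For $j\in S$, we have $\Delta_jw_n(y)=[w_n(y+1_j)-w_{n-1}(y)]-\lambda h_n(y)$. Applying (B.6) at $(y,n-1)$ yields
$$\Delta_jw_n(y)\ge\ln\big(N\tau(\kappa)\big)-K\omega.\tag{B.7}$$

### B.3. Upper bound in the constrained DP

Removing the price limits can only increase the stage maximum. So (8), and (B.6) with $j=0$, give
$$W\Big(\sum_sy_se^{-\Delta_s^-w_n(y)}\Big)\ge h_{n+1}(y)\ge\chi(\kappa)-K\omega .$$
The sum is therefore at least $\kappa/\tau(\kappa)-K\omega$. By (B.7) at $y-1_s$, its $s$-th term is at most $\xi_s/\tau(\kappa)+K\omega$. It follows that each term is also at least $\xi_s/\tau(\kappa)-K\omega$. Since $\xi_s>3\delta$, this means that $\Delta_s^-w_n(y)\le\ln(N\tau(\kappa))+K\omega$. Applying this at $y+1_j$ with $s=j$ proves (B.1).

### B.4. Upper bound in the unconstrained DP

Here $\xi_j$ may be arbitrarily small, so we need a different argument. Let $\theta_m:=\exp(\Delta_jw_m)$. Let $A$ and $A^+$ be the quantities in (8) at $(z,m)$ and $(z+1_j,m)$. Expanding $A^+$ gives
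$$\theta_{m-1}(z)\,(A^+-A)=1-\sum_sz_se^{-\Delta_s^-w_{m-1}(z)}\,\Delta_s^-\theta_{m-1}(z).$$
The function $e^{\lambda W}$ is concave, since its derivative $\lambda e^{(\lambda-1)W}/(1+W)$ is decreasing. With $q$ the maximiser at $(z,m)$, it follows from (8) that
$$\theta_m(z)=\theta_{m-1}(z)e^{\lambda(W(A^+)-W(A))}\le\theta_{m-1}(z)\big[1+\lambda W'(A)(A^+-A)\big]=R^q\theta_{m-1}(z)+\lambda\tau(|q|).$$
We iterate this along the optimal process. Since $\theta_0(z)\le K(z_j+1)$ and $\tau\le1$, the bounds (B.2) and (B.3) give
$$\theta_n(y)\le\mathbb E\theta_0(Y_0)+\lambda\sum_m\mathbb E\tau(|q_m|)\le N\tau(\kappa)+K\ln^2N .$$
Together with (B.7), this proves (B.1). $\square$

## Appendix C. Proof of Proposition 5

### C.1. Linearising the DP

Define $\rho_m$ by
$$w_m(z)=P_mw_{m-1}(z)+\frac{|z|+G(|z|,N_m)}m+\rho_m(z).\tag{C.1}$$
By the last identity in (10), for $|z|<N_{m-1}$ this is equivalent to
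$$E_m(z)=P_mE_{m-1}(z)+\sigma_m(|z|)+\rho_m(z),\tag{C.2}$$
where
$$\begin{aligned}\sigma_m(k):={}&\big[G(k,N_{m-1})-G(k,N_m)+\lambda G_N(k,N_m)\big]\\&-\frac{\lambda k}{N_m}\big[G(k,N_{m-1})-G(k-1,N_{m-1})-G_k(k,N_m)\big].\end{aligned}$$
Suppose that $N_m$ is large and $k/N_m$ is bounded away from $1$. By Taylor's theorem, for $p\le2$ the $p$-th derivatives in $k$ of the two brackets are $O(\lambda^2N_m^{-1-p})$ and $O(N_m^{-1-p})$, respectively. Hence
$$\sigma_m''(k)=O(\lambda N_m^{-3}).\tag{C.3}$$

Now let $(z,m)$ be $\eta/2$-regular with $N_m$ large. Put $\zeta:=z/N_m$ and $\omega_m:=N_m^{-1}\ln^3N_m$. Let
$$g_s(z):=\Delta_s^-w_{m-1}(z)-G_k(|z|,N_m)$$
if $z_s\ge1$, and $g_s(z):=0$ otherwise. Lemma 4 gives $|g(z)|\le K\omega_m$. By (8), the unconstrained maximiser at $(z,m)$ is $\zeta+O(\omega_m)$, so it is admissible in the constrained DP as well. Substituting (8) and (10) into (C.1) gives
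$$\rho_m(z)=\lambda B\big(\zeta,g(z)\big),\qquad B(\zeta,g):=W\Big(\frac{\sum_s\zeta_se^{-g_s}}{\tau(|\zeta|)}\Big)-\chi(|\zeta|)+\zeta^\intercal g .$$
The function $B$ is smooth, and both $B$ and $\nabla_gB$ vanish at $g=0$ for every $\zeta$. Moreover, $\partial_{g_s}B$ is $\zeta_s$ times a smooth function that vanishes at $g=0$. For $|g|\le1$ we conclude that
$$|B|+|\nabla_\zeta B|\le K|g|^2,\qquad|\partial_{g_s}B|\le K\zeta_s|g|.\tag{C.4}$$

### C.2. Two properties of the urn

Direct expansion gives the commutation rule
$$\Delta_iP_m=\frac{m-1}mP_{m-1}\Delta_i.\tag{C.5}$$
Identities of this type are a standard tool for birth and death chains (Chafaï and Joulin, 2013).

We also need a smoothing bound. Remove $\ell\ge1$ balls from an urn of size $n'>|y|$, and let $p:=\ell/n'$. Let $\mu_y$ be the law of the remaining colour counts when the initial counts are $y$. We claim that
$$|\mu_{y+1_j}-\mu_y|\le\big(p(y_j+1)\big)^{-1/2}+\big(p(n'-|y|)\big)^{-1/2}.\tag{C.6}$$

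The two urns differ in one marked ball, which has colour $j$ in the first and is blank in the second. Conditionally on the marked ball being removed, the remaining counts have the same law $\nu$ in both urns.

In either urn, let $k$ be the number of balls of the same kind as the marked one, and let $Z$ be the number of them that are removed. The variable $Z$ is a function of the remaining counts. Given these counts, the marked ball has been removed with probability $Z/k$, by symmetry. So $\nu$ has density $Z/(pk)$ with respect to the unconditional law. The $\ell_1$-distance between the two is $\mathbb E|Z/(pk)-1|\le(pk)^{-1/2}$, and the triangle inequality gives (C.6).

### C.3. A short time window

Let $\ell:=\lceil nN^{-1/3}\rceil$ and $m_0:=n-\ell$, so that $\lambda\ell\le2N^{2/3}$. Iterating (C.2) gives
$$E_n=P_n\cdots P_{m_0+1}E_{m_0}+\sum_{m=m_0+1}^nP_n\cdots P_{m+1}(\sigma_m+\rho_m)\tag{C.7}$$
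at all states within distance $2$ of $y$. At every state $z$ reached in this window, $|z|/N_m$ is bounded away from $1$.

The urns below have size at least $n-1$ and contain at most $N$ coloured balls. By a union bound, $\ell$ removals include at least $\delta N$ coloured balls with probability at most $2^N(2N^{-1/3})^{\delta N}\le e^{-N}$. Outside this event, the states reached and their neighbours are $\eta/2$-regular. On this event, $E_{m_0}$ and $\rho_m/\lambda$ are $O(N^2)$, by (A.3) and (C.1). The event thus contributes $O(N^3e^{-N})$, which is negligible.

We apply $\Delta_i\Delta_j$ to (C.7) at $y$ and bound the three contributions.

- By (C.5), the first term becomes $\frac{m_0}n\Delta_jP_{n-1}\cdots P_{m_0}(\Delta_iE_{m_0})(y)$. We use Lemma 4 and (C.6) with $n'=n-1$, noting that $p\ge N^{-1/3}$ and $n'-|y|\ge N/K$. This bounds the term by $KN^{-5/6}(y_j+1)^{-1/2}\ln^3N$.
- By (C.5), applied twice, and (C.3), the terms with $\sigma_m$ sum to $O(N^{-2})$.
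- By (C.4), the terms with $\rho_m$ sum to $O(\ell\lambda N^{-2}\ln^6N)=O(N^{-4/3}\ln^6N)$.

Since $y_j\le N$, we obtain
$$|\Delta_i\Delta_jE_n(y)|\le KN^{-5/6}(y_j+1)^{-1/2}\ln^6N.\tag{C.8}$$
In the constrained DP we have $y_j>3\delta N$, so this proves the proposition.

### C.4. Completing the proof in the unconstrained DP

It remains to improve (C.8) when $y_j$ is small. We first bound the differences of $\rho_m$ at an $\eta/2$-regular pair $(z,m)$ with $m\le n$ and $N_m$ large. For $z_s\ge1$,
$$\Delta_ig_s(z)=\Delta_i\Delta_sE_{m-1}(z-1_s)+O(N_m^{-2}).$$
By (C.8), this implies $\zeta_s|\Delta_ig_s(z)|\le KN_m^{-4/3}\ln^6N$. To pass from $z$ to $z+1_i$, first change the argument $g$ of $B$ and then the argument $\zeta$. By (C.4),
$$|\Delta_i\rho_m(z)|\le K\lambda\Big(\omega_m\sum_s\zeta_s|\Delta_ig_s(z)|+\frac{\omega_m^2}{N_m}\Big)\le K\lambda N_m^{-7/3}\ln^9N .$$
Applying this at $z$ and at $z+1_j$ gives a bound of the same order on $\Delta_i\Delta_j\rho_m(z)$.

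Put $U_m:=N_mN_{m-1}\Delta_i\Delta_jE_m$. By (C.2), (C.3) and (C.5), at such pairs
$$U_m(z)=P_{m-2}U_{m-1}(z)+O\big(\lambda N_m^{-1/3}\ln^9N\big).\tag{C.9}$$

Let $Z_n=y$, and draw $Z_{m-1}$ from $Z_m$ with the kernel $P_{m-2}$. Stop at the first index $m_*$, going downwards, at which $N_m\le N^{2/3}$ or $|Z_m/N_m-y/N|>\delta$. The process $Z_m/N_{m-2}$ is a martingale, and each of its coordinates has variance at most $1/N_{m-2}$. By Kolmogorov's maximal inequality, the second stopping condition is met with probability at most $KN^{-2/3}$.

Up to and including $m_*$, all pairs $(Z_m,m)$ are $\eta/2$-regular. Lemma 4 gives $|U_{m_*}(Z_{m_*})|\le KN_{m_*}\ln^3N$, and therefore
$$\mathbb E|U_{m_*}(Z_{m_*})|\le K\big(N^{2/3}+N^{-2/3}\cdot N\big)\ln^3N .$$
Finally, we sum (C.9) along the stopped process and use $\lambda\sum_{m\le n}N_m^{-1/3}\le\frac32N^{2/3}$. This gives $|U_n(y)|\le KN^{2/3}\ln^9N$. Dividing by $N_nN_{n-1}$ proves the proposition. $\square$
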